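# GRADIENT METHODS WITH AN UNKNOWN GRAPH METRIC: THE CONDITION NUMBER IS CUBED

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $f$ be a concave function of $n$ variables whose maximum is to be located from its gradients, and let $L(x)$ be the negative of its Hessian. Crockett and Chernoff [1] rated a metric $B$ for this purpose by the ratio of the extreme characteristic values of $B^{-1}L$. If these values lie between $1$ and $\kappa$ everywhere, the gradient method in the metric $B$ halves the error in $O(\kappa)$ steps. Nesterov's method [2] does so in $O(\sqrt\kappa)$ steps. Neither count involves $n$.

The difficulty is that $L$ is unknown. Two remedies appear in [1]. One is to compute $L$, or an approximation such as the information matrix, at one point and keep it as the metric. The other is to infer curvature from the successive approximations themselves. We ask how much these remedies can achieve when $n$ is too large for $L$ to be formed.

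Suppose that a metric with ratio $\kappa$ is known to be a nonnegative combination of given matrices, but that the weights are unknown. For every such family we show that $O(\kappa^{3/2}\log(1/\epsilon))$ gradients give relative error $\epsilon$ with high probability. This follows a preliminary search costing $\kappa^{3/2}$ times logarithmic factors. The metric is selected near one point and is never revised.

Our main result is that this cannot be improved, even for the family of weighted graph Laplacians with an added diagonal. *For that family, in a dimension polynomial in $\kappa$ and $\log(1/\epsilon)$, every procedure, randomized or not, needs on the order of $\kappa^{3/2}\log(1/\epsilon)$ gradients in the worst case.* Ignorance of the weights thus replaces $\kappa$ by $\kappa^3$. Even the rate of the ordinary gradient method in the good metric is out of reach.

We also determine the worth of an approximate initial Hessian for this family. If it is correct within a factor $\sigma$, where $8\le\sigma\le\kappa$, then $\kappa^{3/2}$ is replaced by $\kappa\sqrt\sigma$.

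**2. Assumptions and notation.** The function $f$ is twice continuously differentiable on $\mathbb R^n$. Its gradient is $l(x)$ and its maximum is at $c$. The initial approximation is $0$, and the *relative error* of $x$ is
$$\frac{f(c)-f(x)}{f(c)-f(0)}.$$
A prime denotes transposition, $|x|$ is the Euclidean length, and $A\preceq B$ means that $B-A$ is positive semidefinite. The letter $C$ and the $O$ notation stand for absolute constants. For matrices, $O$ refers to the operator norm.

A *family with $N$ generators* is a set $\mathcal B=\{\sum_e w_eM_e:w_e\ge0\}$, where $M_1,\dots,M_N$ are given positive semidefinite matrices. The information matrices of a probit model with a given design lie in such a family. Paired comparisons lead to the family $\mathcal G_n$ of *graph metrics*,
$$x'Bx=\sum_{i<j}w_{ij}(x_i-x_j)^2+\sum_iw_ix_i^2\qquad(w_{ij},w_i\ge0).$$

We assume that for some unknown $B\in\mathcal B$ and all $x$,
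$$B\preceq L(x)\preceq\kappa B.\tag{1}$$
We also assume the bounds, which may be very crude,
$$I\preceq L(x)\preceq KI.\tag{2}$$
Sometimes a matrix $R$ is supplied as well, with
$$R\preceq L(0)\preceq\sigma R.\tag{3}$$
For $R=I$ and $\sigma=K$, condition (3) adds nothing.

A *procedure* knows $\mathcal B,\kappa,K,R,\sigma$ and learns about $f$ only through evaluations. An *evaluation* at a pair $(x,q)$ returns $f(x)$, $l(x)$ and the product $L(x)q$. The pairs and the final answer may depend in any measurable way on earlier results and on chance. Arithmetic is exact, and only evaluations are counted. Our upper bounds use gradients alone.

We use the following result of Nesterov [2, §2.2]. If $P$ and $\Gamma$ are known and $P\preceq L(x)\preceq\Gamma P$ everywhere, then $m$ gradients give a relative error of at most
$$2\exp(-m/\sqrt\Gamma).\tag{4}$$

**3. Selection of the metric at one point.** Let $H$ be a value of $L$, or an average of values. By (1),
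$$\kappa^{-1}H\preceq L(x)\preceq\kappa H.\tag{5}$$
So $H$ is a metric with ratio $\kappa^2$, whatever the family may be. This is the metric of the modified Newton method of [1]. In the same way, a matrix $R$ satisfying (3) has ratio $\kappa^2\sigma$.

If no useful $R$ is supplied, we may seek a member of $\mathcal B$ that fits $H$ about as well as $B$ does. This amounts to constructing an $R$ with $\sigma=O(\kappa)$. The following theorem is proved in Appendices 1 and 2.

**THEOREM 1.** *Let $\mathcal B$ have $N$ generators, let $0<\delta<1$, and put $\Lambda=\log(3nN\kappa K/\delta)$. There is a randomized procedure which, for every $f$ satisfying* (1) *and* (2), *uses at most $C\kappa^{3/2}\Lambda^5$ gradients and with probability at least $1-\delta$ finds a matrix $P$ such that*
$$\frac1{32\kappa}P\preceq L(x)\preceq16\kappa^2P\quad\text{for all }x.$$
*A further $\lceil23\kappa^{3/2}\log(2/\epsilon)\rceil$ gradients then give relative error at most $\epsilon$. If $f$ is quadratic, the matrix found satisfies $P/32\preceq L\preceq16\kappa P$.*

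For a quadratic function, therefore, the accelerated rate of the best metric is recovered once the search is over. For other functions the procedure looks wasteful. It loses one factor $\kappa$ in fitting $H$ and two more in (5), and it never uses a later gradient to correct the metric.

**4. The limits of later adjustment.** All three factors are nevertheless unavoidable.

**THEOREM 2.** *Let $8\le\sigma\le\kappa$, $m\ge1$ and $n\ge(\kappa m)^C$. Take $\mathcal B=\mathcal G_n$, $K=\kappa^2\sigma$ and $R=(\kappa/5)I$. For every procedure making at most $m$ evaluations there is an infinitely differentiable $f$, satisfying* (1), (2) *and* (3), *such that with probability at least $0.9$ the answer has relative error at least*
$$10^{-5}\exp\left(-\frac{46m}{\kappa\sqrt\sigma}\right).$$

The proof occupies Appendices 3–5. We describe the idea here, omitting constants.

The variables are arranged in layers, and a small random set of variables is marked in each layer. The metric $B$ joins the marked variables of neighboring layers. Their indicator vectors form a chain. If $\Delta$ is the second difference matrix along this chain, the relevant matrices act on it as follows.

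| Matrix | Action on the chain |
|---|---|
| The metric $B$ | $\sigma\Delta+\kappa^{-1}I$ |
| $L$ where the chain has not been found | $\sigma\Delta+I$ |
| $L$ where it has been found | $\kappa\sigma\Delta+\kappa^{-1}I$ |

Both forms of $L$ are compatible with (1). The second has condition number $\kappa^2\sigma$, so the maximum is spread over about $\kappa\sqrt\sigma$ layers. It remains to ensure that each evaluation uncovers only one layer.

The usual device would be to make $f$ locally independent of the undiscovered layers. Here (1) requires every Hessian to have small curvature along the slow modes of the whole chain. We conceal these modes among many false chains with Gaussian coordinates and the same curvature. The main step of the proof shows that the sparsity of the true chain does not help to pick it out from among them.

**5. The number of evaluations required.** Take $\mathcal B=\mathcal G_n$. Let $m^*$ be the least number of evaluations with which some procedure attains relative error $\epsilon$, with probability at least $1/2$, for all $f$ and $R$ satisfying (1), (2) and (3).

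**THEOREM 3.** *Let $\kappa,\sigma\ge8$, $K\ge512$, $\epsilon\le10^{-10}$ and $n\ge(\kappa\log(1/\epsilon))^C$. Put*
$$M=\min\left(\sqrt K,\ \kappa\sqrt\sigma,\ \kappa^{3/2}\right).$$
*Then*
$$\frac M{100}\log\frac1\epsilon\le m^*\le CM\left(\log\frac1\epsilon+\log^5(nK)\right).$$

*Proof.* For the upper bound, apply (4) with the metric $I$, with $R$, or with the metric of Theorem 1, according to which term gives the minimum.

For the lower bound, put $\sigma_1=\min(\sigma,\kappa,K^{1/3})$ and $\kappa_1=\min(\kappa,\sqrt{K/\sigma_1})$. Then $8\le\sigma_1\le\kappa_1$, $\kappa_1^2\sigma_1\le K$ and $\kappa_1\sqrt{\sigma_1}=M$. Apply Theorem 2 with these values and $m=\lfloor M\log(1/\epsilon)/100\rfloor$. With probability at least $0.9$ the relative error is at least $10^{-5}\epsilon^{0.46}>\epsilon$. ∎

Thus, up to constants and the preliminary search, it is optimal in the worst case to fix a metric at the start. The existence of a good graph metric is of no help by itself unless it reduces the condition number below its cube root.

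Three restrictions should be noted.

- The dimension grows with the number of evaluations, so the lower bound says nothing about the limiting rate for one fixed function.
- The lower bound applies to every family containing $\mathcal G_n$. It is not asserted for other families.
- The bound $\kappa^{3/2}$ allows products with the Hessian but not the whole matrix. By (4) and (5), one complete Hessian reduces the count to $\lceil\kappa\log(2/\epsilon)\rceil$ gradients.

The last point gives the modified Newton metric of [1] a precise value. For graph metrics in high dimension, accelerating in that metric saves a factor of order at least $\sqrt\kappa$, in the worst case, over every procedure that must rely on evaluations alone.

**6. Bibliographical remarks.** The lower bound $\sqrt\kappa\log(1/\epsilon)$ for a known metric goes back to Nemirovsky and Yudin [3], and the tridiagonal example is in [2]. Dereziński, Epperly and Meyer [4] prove it for randomized procedures on quadratic functions.

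Kunstner, Portella, Schmidt and Harvey [5] studied (1) with an unknown diagonal metric. They obtained the factor $1-1/(\sqrt{2n}\,\kappa)$ per accepted step. Gao, Chu, Ye and Udell [6] attain the rate of the best metric asymptotically by online learning. An accelerated bound with an additive term is reported for diagonal metrics in [7]. Theorem 2 shows that, for graph metrics, guarantees of these kinds cannot have an overhead that is only a power of $\log(nK)$.

The closest work on general families is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian [8]. They fit a fixed matrix by a member of a family, including the Laplacians. Their running time is proportional to $\kappa^2$ in general, and to $\kappa^{3/2}$ for diagonal scaling. Appendix 1 follows them in using a decreasing shift and random estimates of traces. It counts only products and solves a semidefinite program at each step, so it does not improve their running times. Appendix 2 is a standard argument on affine approximation of Lipschitz maps; compare [9].

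The use of flat regions to hide random directions is taken from Woodworth and Srebro [10] and from Carmon, Duchi, Hinder and Sidford [11]. Conditioning a Gaussian matrix on adaptive products, and bounding likelihoods for a planted vector, follow Simchowitz, El Alaoui and Recht [12]. That a weak Gaussian observation has a nearly linear posterior mean is familiar from the theory of message passing. To our knowledge Theorem 2, with its concealment of a sparse chain among Gaussian ones, is new.

**Appendix 1.** *Fitting a fixed matrix.* Suppose that $I\preceq H\preceq KI$ and $B\preceq H\preceq\kappa B$, and for the present that exact products with $H$ are available. We shall find $P$ with
$$P/32\preceq H\preceq16\kappa P.\tag{6}$$

Adjoin $I$ to the generators. For $\tau>0$ put $H_\tau=H+\tau I$ and $B_\tau=B+\tau I$, so that $B_\tau\preceq H_\tau\preceq\kappa B_\tau$. Let $p$ be the least even integer with $2^p\ge9n$. Write $X_D=H_\tau^{-1/2}DH_\tau^{-1/2}$ and $X=X_P$, and define
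$$a=\operatorname{tr}X^p,\qquad b=\operatorname{tr}(\kappa X)^{-p},\qquad\Phi=a+b.$$

Start with $\tau=K$ and $P=KI$, where $\Phi\le16^p$. Halving $\tau$ multiplies each characteristic value of $X$ by a factor between $1$ and $2$, so that afterwards $\Phi\le32^p$. We show how to restore $\Phi\le16^p$. When this has been done for some $\tau\le1$, we have $H\preceq H_\tau\preceq2H$, and (6) follows.

*One step.* Suppose $\Phi\le32^p$. Then $B_\tau\preceq H_\tau\preceq32\kappa P$. Define the linear functions
$$\alpha(D)=\operatorname{tr}(X^{p-1}X_D),\qquad\beta(D)=\kappa^{-p}\operatorname{tr}(X^{-p-1}X_D).$$
Suppose we have linear estimates $\hat\alpha,\hat\beta$ that are correct within ten per cent on each generator, and hence on all of $\mathcal B$. Choose $D$ to minimize $2\hat\alpha-\hat\beta/2$ subject to $D\in\mathcal B$ and $D\preceq32\kappa P$. Replace $P$ by
$$P_+=\frac{P+hD}{1+h},\qquad h=\frac1{320(p+1)\kappa}.$$

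To estimate the change in $\Phi$, let $Y=X+uX_D$ for $0\le u\le h$. The matrix $E=Y^{-1/2}X_DY^{-1/2}$ satisfies $0\preceq E\preceq32\kappa I$. The derivative of $\operatorname{tr}Y^{\pm p}$ with respect to $u$ is $\pm p\operatorname{tr}(Y^{\pm p}E)$. The second derivative is $p$ times a sum of at most $p+1$ nonnegative terms of the form
$$\operatorname{tr}(Y^{\pm j}EY^{\pm(p-j)}E)\le\operatorname{tr}(Y^{\pm p}E^2)\le32\kappa\operatorname{tr}(Y^{\pm p}E),\qquad0\le j\le p.$$
The first inequality is that of the weighted arithmetic and geometric means, in a basis that diagonalizes $Y$. Hence each first derivative changes by a factor between $e^{-0.1}$ and $e^{0.1}$ on $[0,h]$. Since $ph\le0.1$,
$$\Phi_+-\Phi\le ph\,[-0.9a+1.11b+1.11\alpha(D)-0.9\beta(D)].$$

The matrix $B_\tau$ is admissible in the choice of $D$. Therefore
$$1.11\alpha(D)-0.9\beta(D)\le2\hat\alpha(D)-\tfrac12\hat\beta(D)\le2.2\alpha(B_\tau)-0.45\beta(B_\tau).$$
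Moreover
$$\alpha(B_\tau)\le\operatorname{tr}X^{p-1}\le a/8+n8^{p-1},\qquad\beta(B_\tau)\ge\operatorname{tr}(\kappa X)^{-p-1}\ge8b-n8^{p+1}.$$
The bracket is thus at most $-\Phi/2+4n8^p$, and
$$\Phi_+-8n8^p\le(1-ph/2)(\Phi-8n8^p).$$
The bound $\Phi\le32^p$ persists. After $\lceil3/h\rceil$ steps we have $\Phi\le9n8^p\le16^p$.

*The estimates.* Put $Z=P^{-1/2}H_\tau P^{-1/2}$. Its spectrum lies in $[1/32,32\kappa]$, and
$$\alpha(D)=\operatorname{tr}(DP^{-1/2}Z^{-p}P^{-1/2}),\qquad\beta(D)=\operatorname{tr}(DP^{-1/2}(Z/\kappa)^pP^{-1/2}).$$
Chebyshev approximation gives a polynomial $\pi$ of degree $O(\sqrt\kappa\log p)$ with $|z\pi(z)-1|\le1/(100p)$ on that interval. For a standard Gaussian vector $g$, form
$$w=P^{-1/2}\pi(Z)^{p/2}g\qquad\text{or}\qquad w=P^{-1/2}(Z/\kappa)^{p/2}g.$$
The expectation of $w'Dw$ is within two per cent of $\alpha(D)$ or $\beta(D)$, respectively.

Each $w'M_ew$ is a nonnegative combination of independent $\chi^2_1$ variables. The mean of $\nu$ samples is therefore within five per cent of its expectation, except with probability $2e^{-\nu/C}$. With $\nu=O(\Lambda)$ and fresh samples at each step, all estimates are correct with probability at least $1-\delta/4$.

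There are $O(p\kappa\log2K)$ steps, each using $O(\nu p\sqrt\kappa\log p)$ products. The total is $O(\kappa^{3/2}\Lambda^5)$.

**Appendix 2.** *Replacing products by gradients.* The procedure above tolerates an error $\zeta|y|$ in each product $Hy$, for some $\zeta>0$ depending only on $n,\kappa,K$. Indeed, each $w$ is computed by a recurrence of bounded length with bounded coefficients, so its error is at most a fixed multiple of $\zeta|g|$. The covariance of $w$ is bounded below, so $\alpha(D)$ and $\beta(D)$ are at least a fixed positive multiple of $\|D\|$. All these bounds depend only on $n,\kappa,K$. Except with probability $\delta/4$, every sample mean of $|g|^2$ is at most $2n$. For small $\zeta$ the estimates then remain correct within ten per cent.

Divide the unit cube into $Q^n$ equal cubes, divide each of these in the same way, and continue. Choose a point uniformly, and let $H_j$ be the average of $L$ over the cube of generation $j$ that contains it. The $H_j$ form a martingale whose squared Frobenius norm is at most $nK^2$. For $j$ uniform on $\{0,\dots,J-1\}$, it follows that
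$$\mathbb E\|H_{j+1}-H_j\|^2\le nK^2/J.$$
Take $J\ge2nK^2Q^{n+2}/\delta$. With probability at least $1-\delta/2$, the average of $L$ over every one of the $Q^n$ parts of the selected cube is then within $1/Q$ of $H=H_j$.

Let this cube have side $r$, and consider two vertices of its subdivision that differ in one coordinate. Integrate the corresponding derivative of $l$ over a row of parts joining them. The difference of the means of $l$ on the two end faces agrees with the difference predicted by $-H$ to within $r/Q$. Each mean is within $K\sqrt n\,r/Q$ of the value at the vertex. Any two points of the cube are joined by $n$ such moves and two moves inside single parts. Hence, throughout the cube,
$$|l(x)-l(y)+H(x-y)|\le Cn^{3/2}Kr/Q.$$

For large $Q$, differences of length $r/2$ from the center give all products with $H$ to the required accuracy, at one gradient each. The matrix $H$ is an average of values of $L$, so it satisfies the hypotheses of Appendix 1. Now (4), (5) and (6) prove Theorem 1.

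**Appendix 3.** *The function of Theorem 2.* Put $k=\kappa/8$ and $s=\sigma/8$, so that $1\le s\le k$. Define $\omega>0$ by
$$2(\cosh\omega-1)=\frac1{sk(k+1)}.$$
Then $1/(4sk^2)\le\omega^2\le1/(sk(k+1))\le1/2$. Set
$$T=m+1+\lceil1/\omega\rceil,\qquad\eta=c_0T^{-6},\qquad J=2T^2,\qquad d=\lceil(C_0J/\eta^2)^{20}\rceil.$$
Here $c_0$ is a sufficiently small absolute constant and $C_0$ a sufficiently large one. Note that $sk^2\le T^2$ and $Td\le(\kappa m)^C$.

We take $n=Td$ and write $x=(x_1,\dots,x_T)$, where the layers $x_t$ lie in $\mathbb R^d$ and $x_{T+1}=0$. For larger $n$, add half the sum of squares of the extra variables to the function $F$ below.

*The random data.* Independently in each layer, let $v_t=\xi/\sqrt d$, where
$$\xi_i=\chi_i/\eta-\eta+\eta\gamma_i.\tag{7}$$
The $\chi_i$ are Bernoulli variables of mean $\eta^2$, the $\gamma_i$ are standard Gaussian, and all are independent. Thus $\xi_i$ has mean $0$ and variance $1$. Let $S_t=\{i:\chi_i=1\}$, and let $u_t$ be its indicator vector scaled to unit length.

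Let $G_t$ be an independent $d\times\lceil\eta^2d\rceil$ matrix of independent $N(0,1/d)$ entries. Put
$$U_t=[v_t\ \ G_t],\qquad y_t=U_t'x_t,\qquad z_t=v_t'x_t,\qquad z_{T+1}=0.$$

With probability at least $0.99$ we have, for all $t$,
$$|S_t|=\eta^2d(1+O(\eta)),\qquad v_t=u_t+O(\eta),\qquad G_t=\tilde G_t+O(\eta),\tag{8}$$
where $\tilde G_t$ has orthonormal columns that vanish on $S_t$. The first two relations follow from Chebyshev's inequality. For the third, recall that the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$ [13]. Take $u=\eta\sqrt d$. The rows of $G_t$ in $S_t$ then form a matrix of norm $O(\eta)$, and the other rows form a matrix with singular values $1+O(\eta)$. Its polar factor gives $\tilde G_t$.

*The function.* Fix an even, infinitely differentiable $\psi$ that vanishes on $[-1,1]$, with $0\le\psi''\le1$ everywhere and $\psi''=1$ outside $[-2,2]$. (Primes on $\psi$ denote derivatives.) Define $\rho>0$ by
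$$s(k+1)\rho\,[\sinh\omega(T+1)-\sinh\omega T]=1,\tag{9}$$
and put $\tau_t=\eta(|x_t|^2+|x_{t+1}|^2+\rho^2)^{1/2}$. Let
$$F_0(x)=(s+\tfrac12)|x|^2-s\sum_{t<T}y_t'y_{t+1}-\tfrac s2|y_1|^2,$$
$$F(x)=F_0(x)-z_1+\sum_{t=1}^T\tau_t^2\left[ks\,\psi\Big(\frac{z_t-z_{t+1}}{\tau_t}\Big)-\Big(1-\frac1k\Big)\psi\Big(\frac{z_t}{\tau_t}\Big)\right].\tag{10}$$
The function to be maximized is $f=-2kF$. In the rest of this appendix we assume (8).

*The varying thresholds.* Let $\Psi(z,\tau)=\tau^2\psi(z/\tau)$ and $u=z/\tau$. Then
$$\Psi_{z\tau}=\psi'(u)-u\psi''(u),\qquad\Psi_{\tau\tau}=2\psi(u)-2u\psi'(u)+u^2\psi''(u).$$
Both are constant for $u\ge2$ and for $u\le-2$, and hence bounded. Also $\Psi_z=z+O(\tau)$ and $\Psi_\tau=O(|z|)$. The gradient of $\tau_t$ has norm at most $\eta$, and its Hessian has norm at most $\eta^2/\tau_t$. So if $w'x$ is $z_t$ or $z_t-z_{t+1}$, then
$$\nabla\Psi(w'x,\tau_t)=ww'x+O(\tau_t),\qquad\nabla^2\Psi(w'x,\tau_t)=\vartheta ww'+O(\eta),\tag{11}$$
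where $0\le\vartheta\le1$. Each term of the sum in (10) involves at most two consecutive layers. The errors in the Hessian therefore do not accumulate with $T$.

*Verification of* (1), (2) *and* (3). Define the $T\times T$ matrix $\Delta$ by $z'\Delta z=\sum_{t=1}^T(z_t-z_{t+1})^2$. It satisfies $T^{-2}I\preceq\Delta\preceq4I$. Split $\mathbb R^n$ into three orthogonal subspaces:

- $V_1$ is the span of the $u_t$.
- $V_2$ consists of the vectors supported on $S=\bigcup S_t$ and orthogonal to $V_1$.
- $V_3$ consists of the vectors vanishing on $S$.

Replacing $U_t$ by $[u_t\ \ \tilde G_t]$ changes $\nabla^2F_0$ by $O(s\eta)$. The resulting matrix acts as $s\Delta+I$ on $V_1$, and on each of the false chains formed by corresponding columns of the $\tilde G_t$. On the orthogonal complement of all the chains it acts as $(2s+1)I$.

By (11), $\nabla^2F(x)$ differs by $O(ks\eta)$ from a matrix that preserves each $V_i$. This matrix lies between $s\Delta+k^{-1}I$ and $s(k+1)\Delta+I$ on $V_1$. It equals $(2s+1)I$ on $V_2$, and lies between $I$ and $(4s+1)I$ on $V_3$.

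Now define $B\in\mathcal G_n$, with $x^i$ denoting an individual coordinate, by
$$x'Bx=\frac s{\eta^2d}\sum_{t<T}\ \sum_{i\in S_t,\,j\in S_{t+1}}(x^i-x^j)^2+s\sum_{i\in S_T}(x^i)^2+\frac1k\sum_{i\in S}(x^i)^2+\sum_{i\notin S}(x^i)^2.$$
Expanding the squares and using (8) gives $B=B_0+O(s\eta)$. Here $B_0$ acts as $s\Delta+k^{-1}I$ on $V_1$ and as $I$ on $V_3$. On $V_2$ it multiplies the first layer by $s+1/k$ and the other layers by $2s+1/k$.

The matrix that approximates $\nabla^2F$ thus lies between $B_0$ and $5kB_0$. We have $B_0\succeq I/k$, and by the choice of $\eta$ the errors have norm at most $1/(10k)$. Consequently
$$\tfrac34B\preceq\nabla^2F\preceq6kB,\qquad\frac{0.9}kI\preceq\nabla^2F\preceq10ks\,I,\qquad0.9I\preceq\nabla^2F(0)\preceq5.1sI.$$
For the last relation, note that the sum in (10) vanishes near $0$. Multiplying by $2k$ gives (1), with the metric $3kB/2$, and also (2) and (3).

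*The position of the maximum.* Let $A$ act as $s(k+1)\Delta+k^{-1}I$ on $V_1$, as $s\Delta+I$ on the false chains, and as $(2s+1)I$ elsewhere. By (9) and the definition of $\omega$, the solution of $Ac^0=u_1$ is
$$c^0_t=\zeta_tu_t,\qquad\zeta_t=\rho\sinh\omega(T+1-t).$$
Put $E=\rho e^{\omega(T+1)}$. From (9) and the formula for $\zeta_t$,
$$1\le s(k+1)\omega E\le\frac E{k\omega},\qquad\frac E{2T}\le e^{\omega t}\zeta_t\le\frac E2.\tag{12}$$

By (8) and (11), the equation $\nabla F(c)=0$ reads $A(c-c^0)=r$, where
$$|r_t|\le Cks\eta\,(|c_{t-1}|+|c_t|+|c_{t+1}|+\rho).$$
Nonexistent layers count as zero, and there is an additional term $C\eta$ when $t=1$.

Let $W$ multiply layer $t$ by $e^{\omega t}$. On each chain, the symmetric part of $W\Delta W^{-1}$ is at least $\Delta-2(\cosh\omega-1)I$. The symmetric part of $WAW^{-1}$ is therefore at least $s(k+1)\Delta$ on $V_1$, and at least $I/2$ on its complement. Hence $\|WA^{-1}W^{-1}\|\le T^2$. Using (12) and $ks\le T^2$, we obtain
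$$|W(c-c^0)|\le CT^4\eta\left(|W(c-c^0)|+\sqrt T\,E\right).$$
For small $c_0$ this gives $|W(c-c^0)|\le E/(8T)$. Thus $|c_t-c_t^0|\le\zeta_t/4$ for every $t$.

Suppose now that a point $x$ satisfies
$$|v_t'x_t|\le\tfrac12\eta|x_t|\qquad(t>m+1).\tag{13}$$
For these $t$ we have $|u_t'x_t|\le C\eta|x_t|$. Hence $|x_t-c_t^0|\ge3\zeta_t/4$ and $|x_t-c_t|\ge\zeta_t/2$. By strong convexity,
$$F(x)-F(c)\ge\frac1{16k}\sum_{t>m+1}\zeta_t^2\ge\frac{\rho^2}{16k}\sum_{j=1}^{\lceil1/\omega\rceil}(\omega j)^2\ge\frac{\rho^2}{48k\omega}.$$
On the other hand, convexity and (12) give
$$F(0)-F(c)\le v_1'c_1\le2\zeta_1\le E\le\frac{E^2}{k\omega}.$$
The relative error of $x$ is therefore at least
$$\tfrac1{48}e^{-2\omega(T+1)}\ge10^{-5}e^{-2\omega m}\ge10^{-5}\exp\left(-\frac{46m}{\kappa\sqrt\sigma}\right).\tag{14}$$

**Appendix 4.** *A lemma on weak observations.* We keep the constants of Appendix 3, so that $C_0J/\eta^2\le d^{1/20}$.

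**LEMMA.** *Let $v=\xi/\sqrt d$ be distributed as in* (7). *An observer takes at most $J$ steps of each of the following kinds, in any adaptive order.*

(a) *Choose a number $a_j$ and observe $Y_j=a_jv+g_j/\sqrt d$, where $g_j$ is a fresh standard Gaussian vector. The sum $\alpha^2=\sum a_j^2$ must never exceed $d^{-4/5}$.*

(b) *Choose a unit vector $x$, orthogonal to those chosen before, and observe $x'v$.*

*Let $h=\sum a_jY_j$, summed over the steps taken so far. With probability at least $1-d^{-1/2}$, at every step of kind* (b),
$$|h|\le d^{-1/3},\qquad|x'(v-h)|\le d^{-9/20}.$$

*Proof.* Condition on any randomness of the observer. By adding idle steps with $a_j=0$, and extra steps of kind (b) at the end, we may assume that exactly $J$ steps of kind (a) precede each of $J$ steps of kind (b). At most $J$ of the $a_j$ are nonzero.

Put $\theta=\sqrt d\,h=\alpha^2\xi+\sum a_jg_j$. Except with probability $d^{-1/2}/2$, we have $|v|\le2$, and all coordinates of $\gamma$ and of the $g_j$ are at most $\log d$ in absolute value. (For the first assertion use Chebyshev's inequality and $\mathbb E\xi_i^4\le C/\eta^2$.) On this event, at all times,
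$$\max_i|\theta_i|\le d^{-4/5}(\eta^{-1}+\log d)+d^{-2/5}\sqrt J\log d\le d^{-1/3}.\tag{15}$$
This gives the bound on $|h|$.

Let $\nu_{\theta,\alpha}$ be the law of $v$ given the observations of kind (a) alone, with their coefficients regarded as fixed. Under it the $\xi_i$ are independent, each with its original law reweighted by $\exp(\theta_i\xi_i-\alpha^2\xi_i^2/2)$.

Put $w_i=\chi_i/\eta-\eta$ and $\beta=1+\alpha^2\eta^2$. Completing the square shows that under $\nu_{\theta,\alpha}$,
$$\xi_i=\frac{w_i+\eta^2\theta_i}\beta+N(0,\eta^2/\beta).\tag{16}$$
The two terms are independent, and the law of $w_i$ is reweighted by $\exp[(\theta_iw_i-\alpha^2w_i^2/2)/\beta]$. Originally $w_i$ has mean $0$ and variance $1-\eta^2$, and $|w_i|\le1/\eta$. When (15) holds, expansion of the exponential therefore gives
$$\mathbb E\xi_i=\theta_i+O\big((\theta_i^2+\alpha^2)\eta^{-3}\big).$$
Hence $|\mathbb E\xi-\theta|\le Cd^{-1/6}\eta^{-3}\le1$.

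By (16) and Hoeffding's lemma, each $\xi_i$ is subgaussian with variance parameter at most $\eta^{-2}$. So for every fixed unit vector $x$,
$$\nu_{\theta,\alpha}\{|x'(v-h)|>d^{-9/20}\}\le2\exp(-\eta^2d^{1/10}/8).\tag{17}$$

It remains to allow for the observations of kind (b). Stop at the $j$th of them. Call the chosen vectors $x_1,\dots,x_j$ and the observed values $\mu_1,\dots,\mu_j$. By the chain rule, the density of the record has the same expression as if all the choices had been fixed in advance. It is therefore the product of two factors:

- The first is the integral, over the original law of $v$, of the product of the Gaussian densities of the $Y$'s. For fixed $\mu_1,\dots,\mu_{j-1}$ it is a probability density in the $Y$'s, since it describes an observer who is handed these values.
- The second is the density of $(x_1'v,\dots,x_j'v)$ under $\nu_{\theta,\alpha}$, evaluated at $(\mu_1,\dots,\mu_j)$.

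The $x_i$ are orthonormal, so the Gaussian term in (16) contributes independent variables to the $x_i'v$. Each has density at most $\sqrt d/\eta$. The second factor is thus at most $(\sqrt d/\eta)^{j-1}$ times the density of $x_j'v$ at $\mu_j$.

Consider the records for which (15) holds, $|\mu_i|\le2$ for $i<j$, and $|\mu_j-x_j'h|>d^{-9/20}$. Integrate first over $\mu_j$, using (17), then over the $Y$'s, and finally over $\mu_1,\dots,\mu_{j-1}$. These records have probability at most
$$2(4\sqrt d/\eta)^{j-1}\exp(-\eta^2d^{1/10}/8).$$
Since $\eta^2d^{1/10}\ge C_0Jd^{1/20}$, the sum over $j\le J$ is less than $d^{-1/2}/2$. ∎

**Appendix 5.** *Completion of the proof of Theorem 2.* Treat the final answer as the point of evaluation number $m+1$. Let $F^{(i)}$ be the function (10) with its sum restricted to $t\le i$. Consider a modified run, in which evaluation $i$ is answered from $F^{(i)}$ instead of $F$.

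We shall show that with probability at least $0.99$, for every $i\le m+1$, the $i$th point $x$ of this run satisfies
$$|v_t'x_t|\le\tfrac12\eta|x_t|\qquad(t>i).\tag{18}$$
When (18) holds, $|z_t|+|z_{t+1}|<\tau_t$ for $t>i$, so $F=F^{(i)}$ near $x$. By induction the modified run is then the true run, and its answer satisfies (13).

*Organization of the run.* Disclose $U_1$ at the start. For each undisclosed layer $t$, keep an orthonormal list of vectors $e$ for which $U_t'e$ is known, and call its span $X_t$.

Keep also one common list of vectors $\varphi_j=(a_j,b_j)$, where $a_j$ is the first coordinate and the $b_j$ are orthonormal. The span of this list will contain all the recorded vectors $U_t'e$. The products $U_t\varphi_j$ will be known in every layer.

At evaluation $i$, with the pair $(x,q)$, treat each of the vectors $x_t$ and $q_t$, $t>i$, in turn as follows.

1. Remove its projection on $X_t$. If nothing remains, go on to the next vector. Otherwise normalize the remainder to obtain $e$.
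2. Compute $U_t'e$, and add $e$ to the list for layer $t$.
3. Form $U_t'e-\sum_j(e'G_tb_j)\varphi_j$. Scale it so that its part after the first coordinate has unit length. This is the next $\varphi$.
4. If $\sum a_j^2$ now exceeds $d^{-4/5}$, stop the run. Otherwise compute the product of the new $\varphi$ with the matrix $U$ of every layer.

Then disclose $U_{i+1}$.

This information suffices to answer the evaluation. The nonlinear terms of $F^{(i)}$ involve only $v_1,\dots,v_{i+1}$. All the $y_t$ are known. For $t\ge i+2$, the vectors $y_{t-1}$ and $y_{t+1}$ lie in the span of the $\varphi_j$, so their products with $U_t$ are known. The same applies to $q$. Each list has at most $2(m+1)T\le J$ members.

*Reduction to the lemma.* Fix a layer, drop its index, and condition on the other layers and on the randomness of the procedure. Until its disclosure, $U=[v\ \ G]$ is used only through the products just described.

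Given $v$ and these products, $G$ is known on the left on $X$, and on the right on the span of the $b_j$ already used. Its block between the orthogonal complements of these spaces still has independent $N(0,1/d)$ entries. This follows by induction, since each product reveals linear functions of a Gaussian matrix that were chosen from the past.

The products can therefore be generated by an observer as in the lemma.

- The projection of $U\varphi_j$ on $X$ is already known. Its projection on $X^\perp$ is that of an observation $Y_j=a_jv+g_j/\sqrt d$ of kind (a).
- The first coordinate of $U'e$ is an observation $e'v$ of kind (b). The components of $G'e$ along the $b_j$ are $e'Gb_j=e'Y_j-a_je'v$. The rest of $G'e$ is a fresh Gaussian vector in at least $\eta^2d-J$ dimensions.

The last vector has squared length at least $\eta^2/2$, except with probability $\exp(-\eta^2d/C)$. Thus, with probability at least
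$$1-Td^{-1/2}-J\exp(-\eta^2d/C)\ge0.99,$$
all these length bounds hold, and the conclusions of the lemma hold in every layer. Assume this event. Each listed vector $e$ then satisfies
$$|e'v|\le d^{-9/20}+d^{-1/3}\le2d^{-1/3}.\tag{19}$$

Before scaling, the first coordinate of the vector formed in step 3 is
$$e'v-\sum_ja_j(e'Y_j-a_je'v)=e'(v-h)+\alpha^2e'v.$$
Its absolute value is at most $2d^{-9/20}$. Hence each new coefficient satisfies $a^2\le8d^{-9/10}/\eta^2$, and
$$\sum a_j^2\le8Jd^{-9/10}/\eta^2\le d^{-4/5}.$$
So the run is never stopped.

Finally, each $x_t$ with $t>i$ is a combination of at most $J$ orthonormal vectors satisfying (19). Therefore
$$|v_t'x_t|\le2\sqrt J\,d^{-1/3}|x_t|\le\tfrac12\eta|x_t|,$$
which is (18).

With probability at least $0.98$, taken over both the data and the procedure, (8) holds and the answer satisfies (13). There is consequently a fixed choice of the data satisfying (8) for which (13) has probability at least $0.9$. The corresponding $f$ satisfies (1), (2) and (3), and (14) gives the required error. ∎
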